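# The Power and Limits of Randomized Cost-Oblivious Discretization for Constrained Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract—** A least-cost path under a delay requirement, with relative delay slack $\varepsilon\in(0,1]$, is usually computed by discretizing the delays and filling a table with $O(L/\varepsilon)$ entries per node, where $L$ is the hop length of the longest path. Chen, Song and Sahni proposed to shrink the table by rounding at random and by rounding whole path delays. We study how far these ideas can go when the table is laid out without looking at the link costs. For large $L$, we construct an acyclic network on which every such randomized discretization needs $L\cdot2^{-O((\log L)^{14/15})}/(\varepsilon\log(2/\varepsilon))$ entries per node to succeed with non-negligible probability on worst-case costs. Error cancellation therefore cannot replace $L$ by $\sqrt L$, or by any smaller power of $L$ than the first. We also show that randomization does help. Every acyclic network has a random table with $O(L/\varepsilon)\cdot2^{-\Omega(\varepsilon(\log L)^{1/10})}$ expected entries per node that serves any given destination with probability at least $3/4$. A deterministic table that returns its cheapest path needs $\Omega(L/\varepsilon)$ entries per node in the worst case. For fixed $\varepsilon$ and acyclic networks, the worst-case saving from randomization is thus a factor of $2^{(\log L)^{\Theta(1)}}$.

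## I. INTRODUCTION

A QoS router must find cheap paths that meet an end-to-end delay requirement. The exact problem is NP-hard, so it is common to let the delay exceed the requirement by a factor of $1+\varepsilon$ while giving up nothing in cost. The classical algorithms round the delays and run a dynamic program. Their time and memory are governed by the size of its table.

Let $n$, $m$ and $L$ be the number of nodes, the number of links, and the hop length of the longest path. Hassin gave an approximation scheme based on rounding and scaling [1]. Goel et al. used $O(L/\varepsilon)$ entries per node and $O((m+n\log n)L/\varepsilon)$ time [2]. Chen, Song and Sahni introduced randomized discretization and path delay discretization [3]. They showed that the random rounding error of a path with $l$ links has standard deviation $O(\sqrt l)$ rounding units, and their algorithms RDA and PDA were much faster in simulations. Their worst-case bound remained $O(L/\varepsilon)$ entries per node. This leaves open whether some use of randomness makes about $\sqrt L/\varepsilon$ entries sufficient with good probability.

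Later algorithms gain speed in other ways. Ashvinkumar, Bernstein and Karczmarz obtained $\tilde O(n^2/\varepsilon)$ time on acyclic networks by inspecting most links only rarely [4]. Ashvinkumar obtained near-linear time when the cost is also relaxed by a factor of $1+\varepsilon$ [5]. That algorithm stores probabilities that depend on both metrics, so it lies outside the class studied here.

The closest lower bounds that we know are deterministic. Jukna bounded the size of incremental dynamic programs for knapsack, in a model close to ours [6]. Ajtai et al. [7] and Wang [8] studied branching programs for approximate counting, and Wang showed that counting $L$ bits within $L/3$ needs width $\Omega(L)$. These bounds do not carry over to randomized programs, which can count with far fewer states [9]. General derandomization of dynamic programs roughly squares their size [10], which is too much to lose from a table with $L^2$ entries. Eppstein proved randomized lower bounds for a different task, non-adaptive relaxation for unconstrained shortest paths [11].

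In this paper, we consider every discretization that is *cost-oblivious*, meaning that the layout of its table does not depend on the link costs. It may round links or paths, use non-uniform intervals, correlate its random choices, and err. We prove two main results.

First, such a discretization needs $L^{1-o(1)}/(\varepsilon\log(2/\varepsilon))$ entries per node in the worst case (Theorem 1). This holds even if it has to succeed only with inverse polynomial probability and may check all stored paths afterwards.

Second, the $o(1)$ cannot be removed. For fixed $\varepsilon$ and acyclic networks, we give a randomized path delay discretization that beats the deterministic optimum by more than any power of $\log L$ (Theorems 2 and 3).

The results are asymptotic, with large constants. They do not conflict with the simulations in [3].

## II. PROBLEM DEFINITION AND DISCRETIZATION TABLES

Consider a directed acyclic network with source $s$, nonnegative link delays and costs, a delay requirement $r>0$, and $0<\varepsilon\le1$. Parallel links are allowed. The delay and cost of a path $P$ are $d(P)$ and $c(P)$. A path from $s$ is *feasible* if $d(P)\le r$. It is *acceptable* if $d(P)\le(1+\varepsilon)r$ and it costs no more than any feasible path to the same node. We write $\log$ for $\log_2$.

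**Tables:** A table $T$ has a finite set of *entries* for each node, a start entry at $s$, and a set of *transitions*. A transition is labeled by a link $(u,v)$ and leads from an entry of $u$ to an entry of $v$. A *run* is a sequence of consecutive transitions from the start entry. The path formed by its labels *reaches* its last entry. Given the costs, the dynamic program stores in each entry a cheapest path that reaches it. The number of entries is $|T|$.

The table *succeeds* at a destination if, for some entry of that node, some cheapest path reaching the entry is acceptable. This definition favors the algorithm, which may pick the entry and break ties after checking true delays. The table is *sound* if no path of delay above $(1+\varepsilon)r$ reaches an entry.

**Cost-oblivious discretization:** This is any probability distribution on tables that depends on the network, the delays, $r$ and $\varepsilon$, but not on the costs.

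Rounding links to floor, to ceiling, or randomly [3] is cost-oblivious: a link leads from entry $i$ to entry $i$ plus its rounded delay. So is any path-level rule that works from per-entry delay estimates computed from the delays alone. The pseudocode of RDA and PDA updates its estimates when a cheaper path is found, so we treat those two algorithms separately in Section V.

**Chains:** A chain has nodes $v_0=s,v_1,\dots,v_L$ and destination $v_L$. Its *stage* $t$ consists of links from $v_{t-1}$ to $v_t$ with distinct integer delays. We identify a path with its sequence of delays $y=(y_1,y_2,\dots)$.

The *height* of a reachable entry is the largest delay of a path that reaches it, as in the interval labeling of [7], [8]. Let $A_t$ be the set of heights at $v_t$. These sets do not depend on the costs, and $\sum_t|A_t|\le|T|$. The heights along a run of $y$ satisfy

$$a_0=0,\qquad a_t\in A_t,\qquad a_t\ge a_{t-1}+y_t. \tag{1}$$

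An *$i$-cell* is a set of integers of the form $\{(b-1)2^i+1,\dots,b2^i\}$.

## III. LOWER BOUND FOR RANDOMIZED DISCRETIZATION

Our costs hide one feasible path and reward delay everywhere. Because of the reward, the dynamic program exploits any underestimate of delay. A successful table must therefore track the delay of the hidden path from above. The timing of that path is random at every scale, and we show that a small table cannot follow it.

Throughout this section, $L$ exceeds a large absolute constant, and all implied constants are absolute.

**The network:** Let $q=\lceil1/(\varepsilon\log(2/\varepsilon))\rceil$. Each stage of the chain has one link for each delay in $\{0\}\cup\{q,\dots,3q\}$. We have $\varepsilon q\le2$ and $\varepsilon q\log(2/\varepsilon)\le3$, so

$$\varepsilon q\log(7q)\le9. \tag{2}$$

Let $M=\lceil\log L\rceil$, $p=\lfloor(\log M)/15\rfloor$ and $\delta=2^{-p}$. Define

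$$\ell_0=1,\qquad g_k=\lfloor\delta\ell_{k-1}\rfloor,\qquad \ell_k=2\ell_{k-1}+g_k.$$

Let $H$ be the largest integer with $\ell_H\le L$. Set $N=2^H$ and $r=2qN$. Since $2^k\le\ell_k\le(2+\delta)^k$ and $M^{-1/15}\le\delta<2M^{-1/15}$,

$$0\le M-H=O(\delta M),\qquad \delta^{-14}\le\delta M=\Theta(M^{14/15}). \tag{3}$$

**The hidden path:** A 0-block is one *active* stage. A $k$-block consists of $U$ *idle* stages, two $(k-1)$-blocks, and $g_k-U$ idle stages, in this order. Its *offset* $U$ is uniform in $\{0,\dots,g_k\}$, and all offsets are independent. A $k$-block always has $\ell_k$ stages, of which $2^k$ are active.

The first $\ell_H$ stages of the chain form an $H$-block, and the rest are idle. Let $\tau_1<\dots<\tau_N$ be the active stages, and let $\tau_0=0$.

Independently, draw $u_1,\dots,u_{N-1}$ uniformly from $\{0,\dots,q-1\}$, and set $u_0=u_N=0$. The hidden path $x$ has delay 0 at idle stages, and

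$$x_{\tau_j}=2q+u_j-u_{j-1}.$$

Thus $d(x)=r$.

**The costs:** The link of delay $d$ at stage $t$ costs $3q-d$, plus a penalty of 160 if $t$ is active and $d\ne x_t$.

Fix a table $T$. Call a run to $v_L$ *winning* if its path is acceptable and is a cheapest path reaching its last entry. Then $T$ succeeds exactly when it has a winning run.

*Lemma 1:* The path $y$ of a winning run differs from $x$ in at most $N/40$ active stages, and in at most $3\varepsilon qN$ stages altogether. The last height satisfies $a_L\le d(y)+160N\le164qN$.

*Proof:* Suppose $y$ differs from $x$ in $h$ active and $h'$ idle stages. Then $c(y)=3qL-d(y)+160h$ and $c(x)=3qL-r$. Since $y$ is acceptable,

$$160h\le d(y)-r\le2\varepsilon qN.$$

Hence $h\le\varepsilon qN/80\le N/40$. Also $d(y)\ge r-3qh+qh'$, so $h'\le3h+2\varepsilon N$ and $h+h'\le3\varepsilon qN$.

Some path of delay $a_L$ reaches the same entry, and it costs at most $3qL-a_L+160N$. It costs at least $c(y)\ge3qL-d(y)$, so $a_L\le d(y)+160N$. Finally, $d(y)\le2r=4qN$. ∎

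For a winning run, put $e_j=a_{\tau_j}-u_j$. Let $\theta=2^{-2000}$. Call an index $1\le j<N$ *poor* if $A_{\tau_j}$ has fewer than $\theta q$ elements in $[e_j,e_j+q)$.

*Lemma 2:* With probability at least $1-2^{-N}$, every winning run has fewer than $N/10$ poor indices.

*Proof:* We first count the possible sequences $e$. We have $e_0=0$ and

$$e_j-e_{j-1}=2q+\sum_{\tau_{j-1}<t\le\tau_j}(y_t-x_t)+\sum_{\tau_{j-1}<t\le\tau_j}(a_t-a_{t-1}-y_t).$$

There are at most $2^{N+b}$ sequences of $N$ nonnegative integers with total at most $b$. By (1) and Lemma 1, the second sums form such a sequence with $b=160N$.

The first sums contain at most $3\varepsilon qN\le6N$ nonzero terms in all, each an integer in $[-3q,3q]$. The numbers of nonzero terms for the indices $j$ can be chosen in at most $2^{7N}$ ways. By (2), their values can be chosen in at most $(7q)^{3\varepsilon qN}\le2^{27N}$ ways. So $e$ belongs to a fixed family of at most $2^{195N}$ sequences.

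Fix the offsets and a member $e$ of the family. This determines the poor indices without revealing any $u_j$. For $e$ to come from a winning run, we need $e_j+u_j\in A_{\tau_j}$ for all $j$. If at least $N/10$ indices are poor, this has probability at most $\theta^{N/10}=2^{-200N}$. A union bound completes the proof. ∎

We now view a run as a curve that gives the stage as a function of the height. Let $Z=(0,256N]$ and $\Lambda=2^{13}$. Let $\Phi$ be the set of functions $\varphi$ on $[0,256N]$ with $\varphi(0)=0$, $\varphi(256N)=N$, and all difference quotients in $[1/\Lambda,2]$. Put

$$t_\varphi(z)=\tau_{\lceil\varphi(z)\rceil}\qquad(z\in Z).$$

We say that $\varphi$ *follows* a set $S\subseteq Z\times\{1,\dots,2^M\}$ if $\{z:(z,t_\varphi(z))\in S\}$ has length at least $N/4$. The measure $|S|$ is the sum over $t$ of the lengths of the sets $\{z:(z,t)\in S\}$.

Let $S_T$ be the set of $(z,t)$ with $z\in Z$ and $1\le t\le L$ such that $A_t$ has at least $\theta q$ elements in $(qz-q,qz+2q)$. Each element of $A_t$ is counted for a set of $z$ of length at most 3, so

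$$|S_T|\le3|T|/(\theta q). \tag{4}$$

*Lemma 3:* If a winning run has fewer than $N/10$ poor indices, then some $\varphi\in\Phi$ follows $S_T$.

*Proof:* Put $z_j=a_{\tau_j}/q$ for $0\le j<N$, and $z_N=256N$. By (1) and Lemma 1, this sequence is nondecreasing, and at most $N/40$ of its steps are smaller than 1.

For integers $0\le j<j'\le N$, call $[j,j']$ *flat* if $z_{j'}-z_j<(j'-j)/2$, and *steep* if $z_{j'}-z_j>\Lambda(j'-j)$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice.

More than half the steps of a flat interval are smaller than 1. So such a subfamily of the flat intervals has total length at most $4N/40$. For the steep intervals, the total length is at most $2\cdot256N/\Lambda=N/16$. An interval of length $l\ge1$ contains at most $2l$ integers. Hence at most $N/5+N/8$ indices lie in a flat or steep interval.

Call the other indices in $\{1,\dots,N-1\}$ *regular*. At least $N/2$ indices are regular and not poor.

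Let $\varphi$ interpolate linearly through the points $(z_j,j)$, where $j$ is regular, 0 or $N$. No interval between consecutive such indices is flat or steep, so $\varphi\in\Phi$.

Suppose $j$ is regular and not poor, and let $z\in(z_j-1/2,z_j]$. Then $\lceil\varphi(z)\rceil=j$ and $[e_j,e_j+q)\subseteq(qz-q,qz+2q)$. Thus $(z,t_\varphi(z))\in S_T$. These ranges of $z$ are disjoint and have total length at least $N/4$. ∎

It remains to show that a small fixed set is unlikely to be followed. The difficulty is that $\varphi$ is chosen after the offsets are known. We use the fact that $\varphi$ is nearly linear at most scales, so that at those scales it has a much shorter description than the offsets.

Write $\langle\cdot\rangle$ for the average over $z\in Z$. For a power of two $D\le N$, with negative exponents allowed, let $\varphi_D$ interpolate $\varphi$ linearly at the multiples of $D$. Put $\zeta_D=\langle(\varphi-\varphi_D)^2\rangle/D^2$. The next lemma is a standard dyadic form of Dorronsoro's inequality [12].

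*Lemma 4:* Every $\varphi\in\Phi$ satisfies $\sum_D\zeta_D\le16$.

*Proof:* Let $\|f\|=\langle f^2\rangle^{1/2}$ and $b_D=\|\varphi'_{D/2}-\varphi'_D\|$. The function $\varphi'_D$ is the average of $\varphi'$ between consecutive multiples of $D$. So the differences $\varphi'_{D/2}-\varphi'_D$ are orthogonal, and $\sum_Db_D^2\le\|\varphi'\|^2\le4$.

Since $\varphi_{D/2}-\varphi_D$ vanishes at the multiples of $D$, its norm is at most $Db_D$. Telescoping and the Cauchy–Schwarz inequality give

$$\zeta_D\le\Big(\sum_{l\ge0}2^{-l}b_{D/2^l}\Big)^2\le2\sum_{l\ge0}2^{-l}b_{D/2^l}^2.$$

Summing over $D$ proves the lemma. ∎

*Lemma 5:* Fix measurable functions $\psi_1,\dots,\psi_M:Z\times\{1,\dots,2^M\}\to[-1,1]$. Suppose that each $\psi_i(z,\cdot)$ is constant on every $(i-1)$-cell and sums to zero on every $i$-cell. With probability at least $1-\exp(-2^{\delta M/2})$ over the offsets, every $\varphi\in\Phi$ satisfies

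$$\sum_{i=1}^M\langle\psi_i(z,t_\varphi(z))\rangle\le O(\delta M).$$

*Proof:* By (3), only $O(\delta M)$ values of $i$ lie outside $[p,H-2\delta M]$, and each contributes at most 1. Fix $i$ in this range.

Let $k$ be the largest integer with $\ell_k\le\delta2^i$. Then $k\le i$ and $\ell_k>\delta2^i/3$. In particular, each $k$ arises from at most two values of $i$. Put

$$k'=k+3p,\qquad D=2^{k+6p},\qquad n'=N/2^{k'}.$$

For large $L$ we have $D\le N$, and the number $n'$ of $k'$-blocks is at least $2^{\delta M}$. The number of possible offsets of a $k'$-block is

$$w=g_{k'}+1>\delta\,2^{3p-1}\ell_k>2^i/(6\delta). \tag{5}$$

*Step 1: a short description of $\varphi$.* Round the values of $\varphi$ at the multiples of $D$ up to multiples of $\delta2^k=\delta^7D$. Let $\hat\varphi$ be their linear interpolation. Its end values are still 0 and $N$, its slopes lie in $[1/(2\Lambda),3]$, and $|\hat\varphi-\varphi_D|\le\delta2^k$. Define $t_{\hat\varphi}$ in the same way as $t_\varphi$.

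The function $\hat\varphi$ has $256\delta^3n'$ increments, each with at most $3\delta^{-7}$ possible values. So there are $\exp(O(p\delta^3n'))$ possible functions $\hat\varphi$.

*Step 2: a bound for every description.* Let $\psi^+(z,t)$ be the maximum of $\psi_i(z,t')$ over $|t'-t|<\delta2^i$. Consider any $w$ consecutive stages. Complete $i$-cells contribute zero to the sum of $\psi_i(z,\cdot)$ over them, so this sum is at most $2^{i+1}\le12\delta w$ by (5).

In each $(i-1)$-cell, $\psi^+(z,\cdot)$ and $\psi_i(z,\cdot)$ differ on at most a $4\delta$ fraction of the stages. Hence the mean of $\psi^+(z,\cdot)$ over the $w$ stages is at most $O(\delta)$.

Fix $\hat\varphi$, and condition on all offsets except those of the $k'$-blocks. Each $\tau_j$ is now a constant plus the offset of its own $k'$-block. Consider

$$X=\int_Z\psi^+(z,t_{\hat\varphi}(z))\,dz.$$

Its expectation is at most $O(\delta N)$. Split the integral according to the $k'$-block that contains the index $\lceil\hat\varphi(z)\rceil$. This writes $X$ as a sum of $n'$ independent terms, each of absolute value at most $2\Lambda2^{k'}$. By Hoeffding's inequality, $X$ exceeds its expectation by $\delta N$ with probability at most $\exp(-\delta^2n'/(8\Lambda^2))$.

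Since $p\delta\to0$, we can take a union bound over all $\hat\varphi$ and all $i$ in the range. With probability at least $1-\exp(-2^{\delta M/2})$, all of them satisfy

$$\langle\psi^+(z,t_{\hat\varphi}(z))\rangle\le O(\delta). \tag{6}$$

*Step 3: returning to $\varphi$.* Assume (6), and let $\varphi\in\Phi$. By Markov's inequality, $|\varphi-\varphi_D|\le\delta2^k$ outside a $\delta^{-14}\zeta_D$ fraction of $Z$. Since the slopes of $\varphi$ are at least $1/\Lambda$, the value $\varphi(z)$ is more than $2\delta2^k$ away from every multiple of $2^k$ outside an $O(\delta)$ fraction of $Z$.

For every remaining $z$, the values $\varphi(z)$ and $\hat\varphi(z)$ lie strictly between the same two consecutive multiples of $2^k$. Thus $t_\varphi(z)$ and $t_{\hat\varphi}(z)$ are in the same $k$-block and differ by less than $\ell_k\le\delta2^i$. This gives $\psi_i(z,t_\varphi(z))\le\psi^+(z,t_{\hat\varphi}(z))$. Consequently,

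$$\langle\psi_i(z,t_\varphi(z))\rangle\le O(\delta)+2\delta^{-14}\zeta_D.$$

Each $D$ occurs for at most two values of $i$. By Lemma 4 and (3), the sum over $i$ is at most $O(\delta M+\delta^{-14})=O(\delta M)$. ∎

The next proof adds up density increments scale by scale, in the manner of local entropy averages [13].

*Lemma 6:* There is an absolute constant $C_1$ such that the following holds for $\beta=2^{-C_1\delta M}$. If $S$ is a fixed measurable set with $|S|\le\beta\cdot256N\cdot2^M$, then the probability that some $\varphi\in\Phi$ follows $S$ is at most $\exp(-2^{\delta M/2})$.

*Proof:* Let $f_i(z,t)$ be the fraction of $t'$ in the $i$-cell of $t$ with $(z,t')\in S$. Since $0\le f_{i-1}\le2f_i$, the functions

$$\psi_i=\frac{f_{i-1}-f_i}{f_i+\beta}$$

satisfy the hypotheses of Lemma 5. From $\ln(1+\psi_i)\le\psi_i$ we get

$$\ln(f_0+\beta)-\ln(f_M+\beta)\le\sum_{i=1}^M\psi_i.$$

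Evaluate this at $(z,t_\varphi(z))$ and average over $z$. Let $\alpha$ be the fraction of $Z$ on which this point lies in $S$. The first logarithm averages at least $(1-\alpha)\ln\beta$. The function $f_M$ depends only on $z$ and averages at most $\beta$, so by concavity the second logarithm averages at most $\ln(2\beta)$.

On the event of Lemma 5, every $\varphi$ therefore satisfies $\alpha\ln(1/\beta)\le O(\delta M)$. For large $C_1$ this gives $\alpha<1/1024$, so $\varphi$ does not follow $S$. ∎

*Theorem 1:* There is an absolute constant $C$ with the following property. For all $L\ge C$ and $0<\varepsilon\le1$, there is a chain with $L$ stages, a delay requirement, and a distribution of link costs such that every table with

$$|T|\le\frac{L^2}{\varepsilon\log(2/\varepsilon)}\;2^{-C(\log L)^{14/15}} \tag{7}$$

succeeds with probability at most $L^{-\log L}$. All link delays and costs are nonnegative integers of size $O(1/\varepsilon)$.

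Hence, for every cost-oblivious discretization, there are fixed costs for which its table both satisfies (7) and succeeds with probability at most $L^{-\log L}$.

*Proof:* For large $C$, (3) and (7) imply $|T|\le\theta q\beta NL$. By (4), Lemma 6 applies to $S_T$, which does not depend on the costs. Lemmas 2, 3 and 6 bound the probability of success by

$$2^{-N}+\exp(-2^{\delta M/2})\le L^{-\log L}.$$

For the last statement, average over the random table, and then fix the costs for which the probability is smallest. ∎

By a union bound, Theorem 1 also rules out trying polynomially many cost-oblivious tables that each satisfy (7) and keeping the best verified answer.

Parallel links are not essential. After subdividing every link, a table for the new network induces one on $v_0,\dots,v_L$, so these nodes need as many entries as before.

## IV. RANDOMIZED STRIP DISCRETIZATION

We now show that a subpolynomial saving is possible. At a random scale, the accumulated delay of a fixed path is usually close to a straight line. The table can then omit most delay values and keep only thin strips around a few families of lines. We do this at many random scales at once. The symbols introduced below are local to this section.

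Round $L$ up to a power of two, $L=2^M$, and scale the delays so that $r=L$. Let $\eta=\varepsilon/24$ and $\nu=M^{1/10}$. Let $J$ be the largest even integer not exceeding $\eta\nu$, and let $K=2^{J/2}$.

If $J=0$, round each link delay up to a multiple of $\eta$ and keep the values up to $(1+\varepsilon)L$. This is a sound table with $O(L/\varepsilon)$ entries per node, and every feasible path reaches an entry. From now on, assume that $J\ge2$ and that $L$ exceeds a large absolute constant.

Let $\sigma=\eta/J$. The numbers $J$, $1/\eta$ and $1/\sigma$ are all at most $\nu$. The set of *slopes* is

$$\mathcal M=\{\eta(1+\sigma)^l:l=0,1,\dots\}\cap[\eta,20K^3],$$

and $|\mathcal M|=O(\nu^2)$. Let $\rho$ be the largest power of two not exceeding $\sigma/(32|\mathcal M|)$, so $1/\rho=O(\nu^3)$. Put

$$h=\lfloor M/(2J)\rfloor,\qquad Q=2\rho^{-2}\log(2/\rho)\ln(5K^3/\eta).$$

Then $h=\Omega(\nu^9)$ and $Q=O(\nu^8\log\nu)$. Hence

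$$Q\le\sigma h,\qquad 2^{-h}\le\rho. \tag{8}$$

**Round to strips:** For $i=1,\dots,J$, the algorithm below draws a scale $D_i=2^{k_i}$ and a phase $\omega_i$. All draws are independent. An *$i$-line* of slope $\mu\in\mathcal M$ is a function

$$\ell(t)=\mu t+\sigma\mu D_i(\omega_i+l),\qquad l\in\mathbb Z.$$

A point $(t,a)$ is *$i$-covered* if $|a-\ell(t)|\le2\rho\mu D_i$ for some $\mu\in\mathcal M$ and some $i$-line $\ell$ of slope $\mu$.

Delete the nodes that cannot be reached from $s$. Let $t(v)$ be the largest number of links on a path from $s$ to $v$.

Strip_Table($G,s,r,\varepsilon$)

1. **for** $i=1$ **to** $J$, draw $k_i$ uniformly from $\{(2i-1)h+1,\dots,2ih\}$ and $\omega_i$ uniformly from $[0,1)$
2. **for** $t=0$ **to** $L$, let $A_t$ be the set of multiples of $K\eta$ in $[0,(1+\varepsilon)L]$
3. **for** each $t$, add to $A_t$ each multiple $a$ of $\eta$ in $[0,(1+\varepsilon)L]$ such that $(t,a)$ is $i$-covered for at least $J/2$ values of $i$
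4. **for** each node $v$, create one entry per element of $A_{t(v)}$; the start entry is entry 0 of $s$
5. **for** each link $(u,v)$ and entry $a$ of $u$, add a transition to the least entry of $v$ that is at least $a+d(u,v)$, if there is one

Set $k_0=0$ and $D_0=1$. By (8), $D_{i-1}\le\rho D_i$ for all $i$.

*Lemma 7:* The table is sound, and each node has $O(L/(\varepsilon K))$ entries in expectation.

*Proof:* A path that reaches entry $a$ has delay at most $a\le(1+\varepsilon)L$.

Given the scales, a fixed point is $i$-covered with probability at most $4\rho|\mathcal M|/\sigma\le1/8$, independently for different $i$. It is covered at least $J/2$ times with probability at most $2^J8^{-J/2}=1/K$. So lines 2 and 3 each contribute $O(L/(\eta K))$ elements to $A_t$ in expectation. ∎

For positive weights $w_1,\dots,w_L$, let $w(I)=\sum_{t\in I}w_t$. A cell $I=(b,b+D]$ is *even* for $w$ if

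$$\Big|w((b,t])-w(I)\frac{t-b}{D}\Big|\le\rho\,w(I)\quad\text{for all integers }b\le t\le b+D.$$

The next lemma is a standard entropy-increment argument.

*Lemma 8:* Suppose all weights lie in $[\eta,5K^3]$ and have total $W$. Then the weight of the uneven $k$-cells, summed over $k=1,\dots,M$, is at most $QW$.

*Proof:* Let $g=\log(2/\rho)$. Split a $k$-cell $I$ into $\max(k-g,0)$-cells, and let $P_I$ be the distribution of its weight among these parts.

Each part is a single integer or has length $\rho|I|/2$. So if $P_I$ is within total variation distance $\rho/2$ of uniform, then $I$ is even. By Pinsker's inequality, the relative entropy of $P_I$ from uniform is therefore at least $\rho^2/2$ for every uneven cell.

Let $E_k=\sum_Iw(I)\ln(w(I)/|I|)$, summed over all $k$-cells. This quantity is nonincreasing in $k$, and $E_0-E_M\le W\ln(5K^3/\eta)$. The relative entropies of the $k$-cells, weighted by $w(I)$, add up to $E_{\max(k-g,0)}-E_k$. The sum of these differences over $k$ is at most $g(E_0-E_M)$. Dividing by $\rho^2/2$ gives the bound. ∎

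*Lemma 9:* Fix $x_1,\dots,x_L\ge0$ with total at most $L$. With probability at least $3/4$, there are $a_t\in A_t$ with $a_0=0$ and $a_t\ge a_{t-1}+x_t$ for $t=1,\dots,L$.

*Proof:* We reserve some room for each $t$, arrange the reserved intervals along the strips, and then choose the values $a_t$.

*Step 1: reserving room.* Call a cell *heavy* if it is maximal among the cells on which the mean of $x$ exceeds $K$. Heavy cells are disjoint. The whole range is not heavy, so by maximality each heavy cell has mean at most $2K$.

Let $\bar x$ be $x$ with its values on each heavy cell replaced by their mean. Put $w^0_t=(1+\eta)\bar x_t+\eta$. These weights lie in $[\eta,5K]$ and have total $W_0\le(1+2\eta)L$.

For $i=1,\dots,J$, obtain $w^i$ from $w^{i-1}$ by doubling the weights in every $k_i$-cell that is uneven for $w^{i-1}$. Let $W_i$ be the new total. All weights stay in $[\eta,5K^3]$. The scale $k_i$ is independent of $w^{i-1}$, so Lemma 8 and (8) give

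$$\mathbb E[W_i\mid k_1,\dots,k_{i-1}]\le(1+\sigma)W_{i-1}.$$

Thus $\mathbb E[W_J-W_0]\le(e^\eta-1)W_0\le2\eta W_0$. By Markov's inequality, $W_J\le(1+8\eta)W_0$ with probability at least $3/4$. Assume this event, and write $w=w^J$.

A $k_i$-cell that was not doubled in round $i$ is even for $w$, because later rounds multiply all its weights by a common factor.

*Step 2: arranging the intervals.* Let $\gamma=(1+\sigma)^2$. For $i=J,\dots,0$, we give each $k_i$-cell $I$ a closed interval $Y(I)$ of length $\gamma^iw(I)$. Intervals of one level will appear in the order of their cells, with disjoint interiors. Each will lie inside the interval of its parent cell.

Place the intervals of the $k_J$-cells end to end from 0. Their total length is

$$\gamma^JW_J\le e^{12\eta}L\le(1+\varepsilon)L.$$

Now let $I=(b,b+D_i]$ be a $k_i$-cell whose interval starts at $y$. Its children are the $k_{i-1}$-cells inside it. If $I$ was doubled in round $i$, place their intervals end to end from $y$.

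Otherwise, let $\mu_0=\gamma^{i-1}w(I)/D_i$, which lies in $[\eta,10K^3]$. Choose $\mu\in\mathcal M$ with $\mu_0\le\mu\le(1+\sigma)\mu_0$. Choose an $i$-line $\ell$ of slope $\mu$ with $y\le\ell(b)<y+\sigma\mu D_i$. Define

$$F(t)=\ell(t)+\gamma^{i-1}w((b,t])-\mu_0(t-b).$$

Start the interval of each child $(b',b'+D_{i-1}]$ at $F(b')$. Since $\mu\ge\mu_0$, it ends no later than $F(b'+D_{i-1})$. All these intervals fit in $Y(I)$, because $F(b)\ge y$ and

$$F(b+D_i)=\ell(b)+\mu D_i\le y+(1+\sigma)^2\mu_0D_i=y+\gamma^iw(I).$$

Since $I$ is even, $|F-\ell|\le\rho\mu D_i$. Across one child, $\ell$ changes by $\mu D_{i-1}\le\rho\mu D_i$. Hence $(t,a)$ is $i$-covered whenever $t\in I$ and $a\in Y(\{t\})$.

*Step 3: choosing the values.* Write $Y(\{t\})=[y_t,y_t+w_t]$. If $t$ is in no heavy cell, we choose $a_t\in[y_t+x_t,\,y_t+w_t]$ as follows.

- If the weight of $t$ was doubled at most $J/2$ times, take a multiple of $\eta$. One exists because $w_t-x_t\ge\eta$. By Step 2, it is covered at least $J/2$ times.
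- If it was doubled more than $J/2$ times, then $w_t-x_t\ge K\eta$. Take a multiple of $K\eta$.

In a heavy cell $I$, start at the left end of the interval of its first element. For each $t\in I$ in turn, add $x_t$ and round up to a multiple of $K\eta$ to obtain $a_t$. The total advance is at most

$$x(I)+K\eta|I|\le(1+\eta)x(I)\le w(I).$$

So we do not pass the right end of the interval of its last element.

In all cases $a_t\in A_t$. The intervals are ordered, so $a_t\ge a_{t-1}+x_t$. ∎

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. For every acyclic network with $L\ge C$ and every $0<\varepsilon\le1$, there is a cost-oblivious discretization whose tables are always sound and have at most

$$C\,\frac L\varepsilon\;2^{-c\varepsilon(\log L)^{1/10}}$$

expected entries at each node. For any costs and any destination that has a feasible path, the cheapest path stored at that destination is acceptable with probability at least $3/4$.

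*Proof:* We have $K\ge2^{\eta\nu/2-1}$. The case $J=0$ was settled above. Otherwise, Lemma 7 gives soundness and the size bound.

Fix a cheapest feasible path $P$ to the destination. For each link $(u,v)$ of $P$, set $x_{t(v)}=d(u,v)$, and set all other $x_t$ to zero. This is well defined because $t(\cdot)$ increases along $P$.

Suppose the sequence of Lemma 9 exists. By induction and line 5, the prefix of $P$ ending at $v$ reaches an entry of value at most $a_{t(v)}$. So the destination stores a path of cost at most $c(P)$. By soundness, its cheapest stored path is acceptable. ∎

With $O(\log n)$ independent tables, all destinations are served with high probability. Theorem 2 bounds the size of the table. We do not claim a matching bound on the time to generate it.

## V. ANALYSIS OF THE EXISTING APPROACHES

The saving in Theorem 2 requires randomness. We show this by adapting Wang's potential argument [8] to include the factor $1/\varepsilon$.

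*Theorem 3:* For $L\ge4$ and $0<\varepsilon\le1$, there is a chain with $L$ stages and the following property. If, for every cost assignment, the cheapest path that a fixed table $T$ stores at the destination is acceptable, then $|T|=\Omega(L^2/\varepsilon)$.

*Proof:* Let $r=\lfloor(L-2)/(2\varepsilon)\rfloor$. The first and last stages have delays $0,\dots,r$. The other stages have delays 0 and 1.

Giving cost 0 to the links of one feasible path and cost 1 to all other links shows that every feasible path reaches an entry of $v_L$. Giving cost $r-d$ to each link of delay $d$ shows that all heights at $v_L$ are at most $(1+\varepsilon)r$.

For a feasible path $y$, put $\hat a_0=0$, and let $\hat a_t$ be the least element of $A_t$ that is at least $\hat a_{t-1}+y_t$. By (1), these values exist. Each depends only on $y_1,\dots,y_t$.

For $z=0,\dots,r$, let $F_t(z)$ be the largest $\hat a_t$ over prefixes of delay at most $z$. Then $F_1(z)\ge z$. Appending a last link of delay $r-z$ shows that $F_{L-1}(z)\le z+\varepsilon r$. For $1\le t\le L-2$ and $z\ge1$,

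$$F_{t+1}(z)\ge\max\{F_t(z),\,F_t(z-1)+1\}.$$

The function $F_t$ is nondecreasing with values in $A_t$, so $F_t(z-1)=F_t(z)$ for all but at most $|A_t|$ values of $z$. Summing over $z=1,\dots,r$ and over $t$ gives

$$\sum_{t=1}^{L-2}(r-|A_t|)\le\varepsilon r^2.$$

Hence $|T|\ge r(L-2)/2$. ∎

Finally, consider RDA and PDA [3]. They keep entries $0,\dots,\lambda$ per node and double $\lambda$ until the cheapest stored path at every node has delay at most $(1+\varepsilon)r$. Their tables can depend on the costs, so Theorem 1 does not apply to them literally. A direct example suffices.

*Theorem 4:* For odd $L\ge5$ and $0<\varepsilon\le1$, there is an acyclic network on which RDA and PDA do not stop while $\lambda<(L-1)/(4\varepsilon)$. This holds for every outcome of RDA's random choices.

*Proof:* Let $L=2B+1$ and $\Delta=2\varepsilon r/B$. For $j=1,\dots,B$, join $v_{j-1}$ to $v_j$ by a direct link of delay 0 and cost 1. Also join them by a detour of two links, with delays $\Delta$ and 0 and no cost. Join $v_B$ to the destination by a link of delay $r$ and cost 0. The source is $v_0$.

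Suppose $\lambda<B/(2\varepsilon)$, so that $\Delta<r/\lambda$. We show by induction that entry 0 of $v_j$ ends with cost 0 and delay estimate 0. This holds for $v_0$.

When $v_{j-1}$ is processed, the direct link gives entry 0 of $v_j$ cost 1 and estimate 0. The detour also stays in entry 0. In PDA this is immediate. In RDA, rounding $\Delta$ up produces a negative error, and the relaxation step then moves the path back to entry 0. The detour next lowers the cost at $v_j$ to 0. Both algorithms keep the smaller estimate, which remains 0.

The destination therefore stores, in entry $\lambda$, the path that takes every detour. Its delay is $(1+2\varepsilon)r$, so $\lambda$ is doubled. ∎

## VI. CONCLUSION

We have bounded from both sides what randomization can do for cost-oblivious discretization. For fixed $\varepsilon$ and acyclic networks, a deterministic table that returns its cheapest path needs $\Theta(L)$ entries per node in the worst case. The best randomized table with constant success probability needs between

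$$L\cdot2^{-O((\log L)^{14/15})}\qquad\text{and}\qquad L\cdot2^{-\Omega((\log L)^{1/10})}.$$

The saving exceeds every power of $\log L$, but it is smaller than every positive power of $L$. A polynomial improvement in the worst case requires a table whose layout depends on the costs, or a different kind of dynamic program, as in [5].

We have not optimized the two exponents. It remains open to find the true exponent, to decide whether the factor $\log(2/\varepsilon)$ in Theorem 1 is needed, and to extend Theorem 2 to networks with cycles.
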